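# Maximum Likelihood for Analytic and Dynamical Wendland Covariances on a Fixed Spatial Domain with an Increasing Time Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract:** A zero mean Gaussian field is observed at $n$ sites of a bounded region and at times $1,\dots,m$, with $n,m\to\infty$. We first consider identifiable covariance families that have short memory in time and mutually comparable spectra, uniformly analytic in the parameter. If $m/(\log^2n\,\log\log n)\to\infty$, the likelihood ratio statistic is asymptotically chi-squared, and the maximum likelihood estimator of any given analytic function of the parameter is asymptotically normal with the Cramér–Rao variance. This holds outside a set of true parameters whose Lebesgue measure tends to zero. It requires neither a spacing condition on the sites nor knowledge of the microergodic parameters. With polynomially separated sites, and $\log^4n$ in place of $\log^2n$, smoothness may also be estimated. Counterexamples show that the exceptional set cannot be removed, and that the conclusion can fail at every interior parameter when $m=o(\log^2n)$.

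We then consider the dynamical generalized Wendland family in at most three spatial dimensions, with known spatial shape parameters and under explicit parameter restrictions. Here we obtain the joint limit law at every interior parameter, with no relation between $n$ and $m$.

*Key words and phrases:* Gneiting class, maximum likelihood, microergodic parameter, mixed asymptotics, Wilks' theorem.

## 1. Introduction

### 1.1. Context

A monitoring network records a field at $n$ sites of a bounded set $\mathcal D\subset\mathbb R^d$ and at times $1,\dots,m$. New sites fill in the region, whereas new times lengthen the record. We call the limit $n,m\to\infty$ the *mixed regime*.

The theory of maximum likelihood (ML) estimation of covariance parameters has concentrated on the two pure regimes. Under increasing-domain asymptotics, Mardia and Marshall (1984) give a general theorem. Under fixed-domain asymptotics, only microergodic parameters can be estimated consistently, and most results concern one family at a time. Examples are Ying (1993) for separable exponential covariances, Zhang (2004) and Kaufman and Shaby (2013) for the Matérn family, and Bevilacqua et al. (2019) for the generalized Wendland family. The preprint arXiv:2612.19977 develops a unified infill theory that includes joint ML estimation from gridded data. Space-time models on a bounded time interval are studied by Ip and Li (2017), and by Faouzi, Porcu and Bevilacqua (2022) for the dynamical generalized Wendland ($\mathcal{DGW}$) family.

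The latter authors point to the mixed regime as an unsolved case, and to the absence of results that are not tied to a particular family. The closest results we know are also model specific. Chang, Huang and Ing (2017) treat an exponential covariance on a line that both grows and fills in. Hildebrandt and Trabs (2021) construct moment estimators for a parabolic equation on a fixed interval, allowing a growing time horizon.

The difficulty is geometric. The information about some functions of the parameter is of order $nm$, about others it is of order $m$, and the level sets of the former are curved. When $n$ is large compared with $m$, the likelihood concentrates near a thin curved sheet, and a quadratic expansion in the given parameters is not valid. The usual remedy is to find the microergodic parameters and use them as coordinates. This needs a new analysis for each family.

### 1.2. Our contribution

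We show that, for analytic families, suitable coordinates exist automatically at most parameter values. Theorem 1 concerns an arbitrary analytic Gaussian covariance model with $N$ observations. If the parameter is identified with information slightly larger than $\log^2N$, the standard likelihood asymptotics hold outside a set of vanishing measure, however unequal the rates in different directions. Theorem 2 applies this to the mixed regime, including the short memory Gneiting–Matérn family with all seven parameters unknown. Theorem 3 shows that the exceptional set is necessary, and that the growth condition for comparable spectra is optimal up to a factor $\log\log n$.

The moving support of the $\mathcal{DGW}$ family prevents analyticity, so Theorem 4 treats it directly. It also shows that the joint normal approximation of Mardia and Marshall can be false in the mixed regime unless $n=o(m)$.

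The connection between curvature and likelihood inference goes back to Efron (1975). Drton (2009) studies smooth and singular points of a fixed algebraic model, Andrews and Mikusheva (2016) base tests on curvature bounds, and Antoine and Renault (2012) study estimation with several rates. Our new step is to prove approximate flatness at most parameters, uniformly over models that change with the design. It uses estimates for logarithmic derivatives in the tradition of Macintyre and Fuchs (1940), and an injectivity argument by nested minors in the spirit of Gale and Nikaido (1965). Bounding covering numbers through polynomial degree is a known device (Yomdin and Comte (2004)).

Section 2 fixes the notation and the covariance families. Section 3 states three lemmas. Sections 4 and 5 contain the main results, and Section 6 concludes. All proofs are in the Supplementary Material that follows.

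## 2. Background Material

### 2.1. Preliminaries and notation

Let $Z$ be a zero mean stationary Gaussian field on $\mathbb R^d\times\mathbb Z$ with covariance $C_\theta(\mathbf h,t)$. The parameter ranges over a fixed compact box $\Theta\subset\mathbb R^p$ with nonempty interior. The vector $\boldsymbol Z$ collects the $N=nm$ values at distinct sites $\boldsymbol s_1,\dots,\boldsymbol s_n\in\mathcal D$ and times $1,\dots,m$. Its covariance matrix $\Sigma_\theta$ is assumed nonsingular.

We write $\theta_0$ for the true parameter, $\mathcal L$ for the log-likelihood, $\hat\theta$ for a global maximizer of $\mathcal L$, and $\mathcal I(\theta)$ for the Fisher information. Let $\mathrm{KL}(\theta)$ be the Kullback–Leibler divergence $\mathrm E_{\theta_0}\{\mathcal L(\theta_0)-\mathcal L(\theta)\}$, and let
$$H(\theta,\theta')=-\log\int(\mathrm dP_\theta\,\mathrm dP_{\theta'})^{1/2}.$$
Jensen's inequality gives $H(\theta_0,\theta)\le\mathrm{KL}(\theta)/2$.

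For vectors, $|\cdot|$ is the Euclidean norm. For $N\times N$ matrices, $\|\cdot\|$ is the operator norm and $|A|^2=\frac12\operatorname{tr}(AA^*)$. Positive constants $c,C$ may change from line to line, and do not depend on $n$, $m$ or $\theta_0$.

Put $A(\theta)=I-\Sigma_{\theta_0}^{1/2}\Sigma_\theta^{-1}\Sigma_{\theta_0}^{1/2}$ and $\boldsymbol e=\Sigma_{\theta_0}^{-1/2}\boldsymbol Z$. Then $\mathcal L(\theta)-\mathcal L(\theta_0)=\Lambda(A(\theta))$ and $\mathrm{KL}(\theta)=\mathcal K(A(\theta))$, where $\Lambda=W-\mathcal K$ and
$$W(A)=\tfrac12(\boldsymbol e^\top A\boldsymbol e-\operatorname{tr}A),\qquad \mathcal K(A)=-\tfrac12\{\operatorname{tr}A+\log\det(I-A)\}.$$
We have $\operatorname{Var}W(A)=|A|^2$. Moreover, $\mathcal K(A)\ge c|A|^2$ when $\|A\|$ is bounded, and $\mathcal K(A)=\frac12|A|^2\{1+O(\|A\|)\}$ when $A\le I/2$. The Gram matrix of the derivatives of $A$ at $\theta_0$ is $\mathcal I(\theta_0)$.

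### 2.2. The Gneiting–Matérn and $\mathcal{DGW}$ families

For $\gamma>0$ and $0<\delta\le2$, let $h_t=\{1+(|t|/\gamma)^\delta\}^{-1}$. Write $r=|\mathbf h|$, and let $K_{\mathcal M}(r;\alpha,\nu)$ be the Matérn correlation, with spectral density proportional to $\alpha^d(1+\alpha^2|\omega|^2)^{-\nu-d/2}$. The Gneiting–Matérn covariance is
$$\sigma^2h_t^{\lambda}\,K_{\mathcal M}(r;\alpha h_t^{-\varsigma/2},\nu).\tag{2.1}$$
It is positive definite for $0\le\varsigma\le1$ and $\lambda\ge\varsigma d/2$ (Gneiting (2002)).

The generalized Wendland correlation vanishes for $r\ge b$. For $r<b$ and $\kappa>0$, it is
$$K_{\mathcal{GW}}(r;b,\mu,\kappa)=\frac{b^{-\mu-2\kappa}}{B(2\kappa,\mu+1)}\int_r^b x(x^2-r^2)^{\kappa-1}(b-x)^\mu\,\mathrm dx,\tag{2.2}$$
and for $\kappa=0$ it is $(1-r/b)^\mu$. Let $\eta=(d+1)/2+\kappa$. For $\mu\ge\eta$ and $b=1$, its spectral density $f_\mu$ is nonnegative, and Theorem 1 of Bevilacqua et al. (2019) gives
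$$f_\mu(y)=c_\mu y^{-2\eta}+O(y^{-2\eta-2}+y^{-\mu-\eta}),\qquad y\to\infty,\tag{2.3}$$
with $c_\mu>0$. The $\mathcal{DGW}$ covariance of Porcu, Bevilacqua and Genton (2020) is
$$\sigma^2h_t^\lambda\,K_{\mathcal{GW}}(r;\beta h_t,\mu,\kappa).\tag{2.4}$$

## 3. Preliminary Results

The first lemma is a standard chaining argument. It reduces likelihood asymptotics to the geometry of the surface $\{A(\theta)\}$.

**Lemma 1.**

1. *Let $\mathcal A\ni0$ be a set of symmetric matrices with $A<I$ and $\|A\|\le C_0$, and let $K\ge3$. Suppose that, for all $r\ge1$ and $0<\varepsilon\le1$, the set $\{A\in\mathcal A:|A|\le r\}$ is covered by $(K/\varepsilon)^{2p}$ balls of radius $\varepsilon r$. Then, for $R\ge1$,*
$$P\{\Lambda(A)\ge0\text{ for some }A\in\mathcal A\text{ with }|A|>R\sqrt{\log K}\}\le C(p,C_0)/R.$$
2. *Consider a sequence of maps $A(u)=Bu+v(u)$, $u\in\mathbb R^p$. Suppose that $B$ is linear, $B^*B\to J>0$ and $\sup_{|u|\le1}\|Bu\|\to0$. Suppose also that $v(0)=0$, and that the Lipschitz constant of $v$ for $|\cdot|$ tends to zero on bounded sets. Then, uniformly on bounded sets,*
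$$\Lambda(A(u))=u^\top S-\tfrac12u^\top Ju+o_P(1),\qquad S\Rightarrow\mathcal N(0,J).$$
*If $\hat u=O_P(1)$ maximizes $\Lambda(A(u))$ over sets that eventually contain every bounded set, then $\hat u=J^{-1}S+o_P(1)$ and $2\Lambda(A(\hat u))\Rightarrow\chi^2_p$.*

The second lemma says that a polynomial map of degree $D$ is nearly constant, in relative terms, on most balls of radius much smaller than $1/D$. The dimension of its target plays no role.

**Lemma 2.** *Let $G$ be a polynomial map of degree at most $D$ from $\mathbb R^p$ to a Euclidean space. For $\rho>0$ and $0<\varepsilon\le1$, the set*
$$\Big\{x\in[-1,1]^p:\ \sup_{|y|\le\rho}|G(x+y)-G(x)|>\varepsilon|G(x)|\Big\}$$
*has Lebesgue measure at most $C(p)D\rho/\varepsilon$.*

We apply it to Jacobian minors. For a smooth map $A$ from $\mathbb R^p$ to a Euclidean space, let $G_k$ be the vector of all $k\times k$ minors of its Jacobian matrix. For a smooth real function $\psi$, let $G_\psi$ be the vector of those $p\times p$ minors of the Jacobian of $(\psi,A)$ that contain the row $\nabla\psi$.

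**Lemma 3.** *Suppose that $A(0)=0$, that the Jacobian of $A$ at $0$ has singular values $s_1\ge\dots\ge s_p>0$, and that*
$$|G(x)-G(0)|\le\varepsilon|G(0)|\quad\text{for }|x|<4\sqrt p\,\rho\text{ and }G\in\{G_1,\dots,G_p,G_\psi\}.\tag{3.1}$$
*Write $A=(u,v)$, where $u\in\mathbb R^p$ is the orthogonal projection onto the tangent space at $0$. If $\varepsilon$ is small enough, then $u$ is a diffeomorphism from $\{|x|<\rho\}$ onto a set containing $\{|u|\le c\rho s_p\}$. On this ball,*
$$\|\partial v/\partial u\|\le C\varepsilon,\qquad|\nabla_u\psi(u)-\nabla_u\psi(0)|\le C\varepsilon|\nabla_u\psi(0)|.$$
*The constants and the threshold for $\varepsilon$ depend only on $p$.*

The ratio $s_1/s_p$ does not enter Lemma 3. This is what permits very unequal rates of convergence.

## 4. ML for Analytic Families

### 4.1. A theorem for arbitrary designs

Consider any sequence of models $\mathcal N(0,\Sigma_\theta)$, $\theta\in\Theta$, of dimension $N\to\infty$. We impose two conditions, in which $L\in[1,N]$ and $M>0$ may vary along the sequence.

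**(C1)** The map $\theta\mapsto\Sigma_\theta$ extends holomorphically to the complex $1/L$-neighborhood of $\Theta$, and $\|\Sigma_\theta^{-1/2}\Sigma_z\Sigma_\theta^{-1/2}-I\|\le1/2$ whenever $\theta\in\Theta$ and $|z-\theta|<1/L$.

**(C2)** $H(\theta,\theta')\ge M|\theta-\theta'|^2$ for all $\theta,\theta'\in\Theta$.

By Schwarz's lemma, the bound in (C1) improves to $L|z-\theta|/2$. For the same reason, any fixed bound in place of $1/2$ suffices, after multiplying $L$ by a constant.

Fix a real function $\psi$ that is analytic on a neighborhood of $\Theta$ and not constant on $\Theta$. It may be a coordinate of $\theta$ or a microergodic combination. Its Cramér–Rao standard error is $\mathrm{se}(\theta)=\{\nabla\psi(\theta)^\top\mathcal I(\theta)^{-1}\nabla\psi(\theta)\}^{1/2}$.

We say that $\hat\theta$ is *regular at most parameters* if there are sets $\Theta_N\subset\Theta$, with $\mathrm{Leb}(\Theta\setminus\Theta_N)\to0$, such that along every sequence of true values $\theta_0\in\Theta_N$,
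$$2\{\mathcal L(\hat\theta)-\mathcal L(\theta_0)\}\Rightarrow\chi^2_p,\qquad\frac{\psi(\hat\theta)-\psi(\theta_0)}{\mathrm{se}(\theta_0)}\Rightarrow\mathcal N(0,1),\qquad\frac{\mathrm{se}(\hat\theta)}{\mathrm{se}(\theta_0)}\xrightarrow{P}1.\tag{4.1}$$

**Theorem 1.** *Assume (C1) and (C2).*

1. *If $M/(L^2\log N)\to\infty$, then $\mathrm{KL}(\hat\theta)=O_P(\log\log N)$, uniformly over all $\theta_0\in\Theta$.*
2. *If $M/(L^2\log^2N\,\log\log N)\to\infty$, then $\hat\theta$ is regular at most parameters.*
3. *If $r_N\to\infty$ and $M/(r_NL^2\log^2N)\to\infty$, then the maximizer of $\mathcal L$ over $\{\theta:\mathrm{KL}(\theta)\le r_N\}$ is regular at most parameters.*

The proof establishes local asymptotic normality in coordinates in which $\psi$ is asymptotically linear. Thus $\psi(\hat\theta)$ is efficient in the usual local sense. Point 3 corresponds to the classical statement about a consistent root of the likelihood equation. Since $r_N$ may diverge arbitrarily slowly, it needs only $M/(L\log N)^2\to\infty$.

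### 4.2. The mixed regime

Let the sites be the first $n$ terms of a fixed sequence of distinct points of $\mathcal D$. We assume short memory and identifiability.

**(M1)** $\sum_{t\in\mathbb Z}\sup_\theta|C_\theta(\mathbf 0,t)|<\infty$.

**(M2)** The map $\theta\mapsto(C_\theta(\boldsymbol s_i-\boldsymbol s_j,t))_{i,j\ge1,\,t\in\mathbb Z}$ is injective on $\Theta$, with injective derivative.

Write $\xi=(\omega,\tau)$, and suppose that
$$C_\theta(\mathbf h,t)=\int e^{\mathrm i(\omega^\top\mathbf h+\tau t)}\,e^{g_\theta(\xi)}\,F(\mathrm d\xi).$$
Here $F$ is a fixed measure, and $g_z(\xi)$ is holomorphic in $z$ on a fixed complex neighborhood of $\Theta$ and real on $\Theta$. We consider two alternatives, with bounds that are uniform on this neighborhood.

**(S1)** $|g_z(\xi)|\le C$.

**(S2)** $F$ is Lebesgue measure on $\mathbb R^{d+1}$, $|g_z(\xi)|\le C\log(2+|\xi|)$, and $\int(1+|\xi|)^a|e^{g_z(\xi)}|\,\mathrm d\xi\le C$ for some $a>0$.

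For example, the spectral density of Fuentes, Chen and Davis (2008) is
$$\ell\,(\zeta^2\upsilon^2+\upsilon^2|\omega|^2+\zeta^2\tau^2+\epsilon^2|\omega|^2\tau^2)^{-\nu}.$$
For positive $\ell,\zeta,\upsilon,\epsilon$ and $\nu>(d+1)/2$, it satisfies (S1) when $\nu$ is known and (S2) when $\nu$ is estimated.

**Theorem 2.** *Let $n,m\to\infty$. The ML estimator is regular at most parameters in each of the following cases.*

1. *Conditions (M1), (M2) and (S1) hold, and $m/(\log^2n\,\log\log n)\to\infty$.*
2. *Conditions (M1), (M2) and (S2) hold, $\min_{i<j\le n}|\boldsymbol s_i-\boldsymbol s_j|\ge n^{-C}$, and $m/(\log^4n\,\log\log n)\to\infty$.*
3. *The covariance is (2.1) with $\theta=(\sigma^2,\alpha,\nu,\gamma,\delta,\lambda,\varsigma)$, and $\delta(\lambda-\varsigma d/2)>1$ on $\Theta$. The sites are dense in some ball, and the spacing and growth conditions of Point 2 hold.*

### 4.3. Sharpness

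**Theorem 3.** *Let $d=p=1$ and $\Theta=[-1,1]$. In each statement below, there exist a family and a sequence of sites that satisfy (M1), (M2) and (S1) and have the stated property.*

1. *Given $m=m_n\to\infty$ with $m_n=o(\log^2n)$, along a subsequence we have $2\{\mathcal L(\hat\theta)-\mathcal L(\theta_0)\}\Rightarrow\chi^2_2$ for every $\theta_0\in(-1,1)$. The same holds for the maximizer over $\{\mathrm{KL}\le r_N\}$, for any $r_N\to\infty$.*
2. *If $\theta_0=0$, $n$ runs through the powers of $3$, $m\to\infty$ and $n/m\to\infty$, then $2\{\mathcal L(\hat\theta)-\mathcal L(0)\}\Rightarrow\max(S,0)^2$, with $S$ standard normal.*

In Point 1 the model is a helix, wound so tightly that the data cannot distinguish it from a cylinder. Its single parameter then uses two degrees of freedom. Under (S1), the threshold $\log^2n$ is therefore sharp for the local maximizer, and sharp up to $\log\log n$ for the global one.

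## 5. ML for the $\mathcal{DGW}$ Family

Let $\mu$ and $\kappa$ be known in (2.4), and set
$$\phi=\sigma^2/\beta^{2\kappa+1},\qquad\vartheta=(\phi,\gamma,\delta,\lambda),\qquad\theta=(\vartheta,\beta).$$
Define
$$a_t=\phi\,h_t^{\lambda-2\kappa-1},\qquad s_\vartheta(\tau)=\sum_{t\in\mathbb Z}a_te^{-\mathrm it\tau},\qquad J_\vartheta=\frac1{4\pi}\int_{-\pi}^\pi\nabla_\vartheta\log s_\vartheta\,(\nabla_\vartheta\log s_\vartheta)^\top\mathrm d\tau .$$

**Theorem 4.** *Let $d\le3$ and $\mu>\eta+1+d/2$. Suppose that, throughout $\Theta\subset(0,\infty)^5$, we have $\delta\le2$ and $\delta(\lambda-2\kappa-1-d/2)>1$, and that (2.4) remains positive definite when $\lambda$ is decreased by some fixed $\varepsilon_0>0$. Let $\theta_0$ be any interior point. Let $n,m\to\infty$ in any manner, with arbitrary distinct sites in $\mathcal D$. Then:*

1. *$J_{\vartheta_0}$ is nonsingular, $\mathcal I_{\beta\beta}(\theta_0)\asymp m$, and*
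$$\Big(\sqrt{nm}\,(\hat\vartheta-\vartheta_0),\ \mathcal I_{\beta\beta}(\theta_0)^{1/2}(\hat\beta-\beta_0)\Big)\Rightarrow\mathcal N\big(0,\operatorname{diag}(J_{\vartheta_0}^{-1},1)\big).$$
2. *$2\{\mathcal L(\hat\theta)-\mathcal L(\theta_0)\}\Rightarrow\chi^2_5$.*
3. *Let $\kappa>0$, and let $\mathcal I^\circ$ be the information at the true value in the usual parameterization $\theta^\circ=(\sigma^2,\gamma,\delta,\lambda,\beta)$. Then $(\hat\theta^\circ-\theta_0^\circ)^\top\mathcal I^\circ(\hat\theta^\circ-\theta_0^\circ)\Rightarrow\chi_5^2$ if and only if $n/m\to0$. This statistic diverges in probability if $n/m\to\infty$.*

Sufficient conditions for positive definiteness are given by Porcu, Bevilacqua and Genton (2020). By Point 1, the $n$ sites act on $\vartheta$ as $n$ independent time series with autocovariance $a_t$, wherever they are placed.

We do not use the equivalence results of Faouzi, Porcu and Bevilacqua (2022). A single time slice already determines $\phi$ (Bevilacqua et al. (2019)), so matching only their parameter $\phi/\gamma^\delta$ does not give equivalent measures.

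## 6. Conclusion

For the analytic families of Theorem 2, a record of polylogarithmic length justifies likelihood ratio regions and scalar Wald intervals at most parameter values. Theorem 4 shows that joint Wald ellipsoids can fail when there are as many sites as times, even though likelihood ratio regions remain valid.

We have not determined whether the factor $\log\log n$ is needed for the global maximizer, or whether $\log^4n$ can be reduced when smoothness is estimated. The exceptional sets in Theorems 1 and 2 depend on the design, so those theorems do not certify a prescribed parameter value.

## Supplementary Material

### A. Proofs of the preliminary results

**Proof of Lemma 1.** Diagonalizing $A$ gives Bernstein's inequality,
$$P\{|W(A)|>C(|A|\sqrt x+\|A\|x)\}\le2e^{-x}.$$
Since $\|A\|\le\sqrt2|A|$, the process $W$ has subexponential increments. For a set with covering numbers $\mathsf N(s)$, Theorem 2.2.4 of van der Vaart and Wellner (1996) gives
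$$\mathrm E\sup_{|A-A'|\le t}|W(A)-W(A')|\le C\int_0^t\log\{1+\mathsf N(s)\}\,\mathrm ds.\tag{A.1}$$

Let $r\ge\sqrt{\log K}$. Take a $(2r/\log K)$-net of $\{A\in\mathcal A:|A|\le r\}$ with at most $(K\log K)^{2p}$ points. Bernstein's inequality bounds the expected maximum of $|W|$ over the net by $C(r\sqrt{\log K}+\log K)$. By (A.1), the remaining oscillation has mean at most $Cr$. Hence $\mathrm E\sup_{|A|\le r}|W(A)|\le Cr\sqrt{\log K}$.

On the shell $r/2<|A|\le r$, the inequality $\Lambda(A)\ge0$ forces $W(A)\ge cr^2$. This happens with probability at most $C\sqrt{\log K}/r$. Summing over $r=2^jR\sqrt{\log K}$, $j\geq1$, proves Point 1.

For Point 2, (A.1) gives $W(v(u))=o_P(1)$ uniformly on bounded sets. On such sets $\|A(u)\|\to0$, so $\mathcal K(A(u))\to\frac12u^\top Ju$ uniformly. Define $S$ by $u^\top S=W(Bu)$. Lyapunov's theorem and the Cramér–Wold device give $S\Rightarrow\mathcal N(0,J)$. Comparing the expansion at $\hat u$ and at $J^{-1}S$ proves the last assertion. ∎

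**Proof of Lemma 2.** First let $P\ne0$ be a real polynomial of one variable, of degree at most $D$, with complex zeros $z_j$. Since $\log|1+w|\le\operatorname{Re}w+|w|^2/2$, for real $x$ and complex $|z|\le s$ we have
$$\log\Big|\frac{P(x+z)}{P(x)}\Big|\le s\Big|\frac{P'(x)}{P(x)}\Big|+\frac{s^2}2\sum_j|x-z_j|^{-2}.$$

The function $P'/P=\sum_j\operatorname{Re}(x-z_j)^{-1}$ is $\pi$ times the Hilbert transform of a measure of mass at most $D$, namely a sum of Poisson kernels and point masses. The weak type inequality (Loomis (1946)) gives $\mathrm{Leb}\{|P'/P|>y\}\le CD/y$. So the first term exceeds $1/2$ on a set of measure at most $CDs$. Outside the intervals $|x-\operatorname{Re}z_j|\le s$, the second term has integral at most $Ds$. Therefore $\sup_{|z|\le s}|P(x+z)|\le3|P(x)|$ outside a set of measure $CDs$. This is also true for $P=0$.

Fix a vector $\zeta$ in the target space and a vector $y$ in the unit ball of $\mathbb R^p$. Applying the preceding bound on lines parallel to $y$ gives
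$$\sup_{|z|\le s}|\zeta^\top G(x+zy)|\le3|\zeta^\top G(x)|\tag{A.2}$$
for $x\in[-1,1]^p$ outside a set of measure $CDs$.

Now let $\zeta$ be standard Gaussian and $y$ uniform in the ball, independently. By Fubini's theorem and Markov's inequality, for $x$ outside a set of measure $CDs$, (A.2) has probability at least $3/4$. Fix such an $x$, and expand $G(x+y)=\sum_kG^{(k)}(y)$ into homogeneous parts. We also have $|\zeta^\top G(x)|\le2|G(x)|$ with probability at least $3/4$. Cauchy's estimate then gives, with probability at least $1/2$,
$$|\zeta^\top G^{(k)}(y)|\le6s^{-k}|G(x)|.$$
If $|G^{(k)}(y)|>24s^{-k}|G(x)|$, the conditional probability of this event given $y$ is below $1/4$. Hence $|G^{(k)}(y)|\le24s^{-k}|G(x)|$ on at least one third of the ball.

Brudnyi and Ganzburg (1973) show that a polynomial of degree $k$ on a convex body $V\subset\mathbb R^p$ satisfies $\sup_V|P|\le\{4p\,\mathrm{Leb}(V)/\mathrm{Leb}(E)\}^k\sup_E|P|$ for measurable $E\subset V$. Applying this to each one-dimensional projection of $G^{(k)}$ gives
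$$|G^{(k)}(y)|\le24(12p|y|/s)^k|G(x)|\qquad\text{for all }y.$$
Take $s=300p\rho/\varepsilon$ and sum over $k\ge1$. ∎

**Proof of Lemma 3.** By the Cauchy–Binet formula, (3.1) is invariant under orthogonal changes of coordinates. We may thus assume $\mathrm du_j(0)=s_j\,\mathrm dx_j$ and $\mathrm dv(0)=0$. Then $|G_k(0)|\le2^{p/2}s_1\cdots s_k$, and (3.1) gives, for $j\ge k$,
$$\frac{\partial(u_1,\dots,u_k)}{\partial(x_1,\dots,x_{k-1},x_j)}=s_1\cdots s_k\{\mathbf 1_{j=k}+O(\varepsilon)\}.\tag{A.3}$$
In particular, $u$ is a local diffeomorphism. Cramer's rule and the bound on $G_{p-1}$ (with $G_0=1$) give $\|(\partial u/\partial x)^{-1}\|\le C/s_p$.

*Injectivity.* Fix $x$ with $|x|\le\rho$. The cube $Q=x+[-2\rho,2\rho]^p$ contains the ball of radius $\rho$ about $0$, and (3.1) holds on $Q$. Let
$$Y_k=\{y\in Q:u_j(y)=u_j(x)\text{ for }j\le k\}.$$
We claim that $Y_k$ is a smooth graph over the whole cube of the variables $(y_{k+1},\dots,y_p)$. This is trivial for $k=0$.

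Assume the claim for $k-1$, and regard $u_k-u_k(x)$ on $Y_{k-1}$ as a function of $(y_k,\dots,y_p)$. It vanishes at the center of its cube. Its derivative in $y_j$ is the minor (A.3) divided by the leading minor of order $k-1$, which equals $s_k\{\mathbf 1_{j=k}+O(\varepsilon)\}$. The function is therefore strictly increasing in $y_k$, and has opposite signs on the faces $y_k=x_k\pm2\rho$. It has exactly one zero on each segment joining these faces in the direction $y_k$, and this zero is smooth by the implicit function theorem. This proves the claim. For $k=p$ we obtain $Y_p=\{x\}$, so $u$ is injective on $\{|x|\le\rho\}$.

*Size of the image.* Let $t$ be the radius of the largest open ball about $0$ contained in $u(\{|x|<\rho\})$. The preimages of its points have norm at most $Ct/s_p$. By maximality of $t$, they accumulate at the sphere $|x|=\rho$. Hence $t\ge c\rho s_p$.

*Derivatives.* Let $\Delta=\det(\partial u/\partial x)=s_1\cdots s_p\{1+O(\varepsilon)\}$. By Cramer's rule, the numbers $\Delta\,\partial v_i/\partial u_j$ are, up to sign, distinct entries of $G_p$ that vanish at $0$. Since $|G_p(0)|=s_1\cdots s_p$, the first bound follows. Similarly, the numbers $\Delta\,\partial\psi/\partial u_j$ are, up to sign, entries of $G_\psi$, and all its other entries vanish at $0$. This gives the second bound. ∎

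### B. Proof of Theorem 1

**Point 1.** We first show that $|\hat\theta-\theta_0|\le1/(4L)$ with probability tending to one. By (C1), $\log\det\Sigma_\theta$ is $CNL$-Lipschitz on $\Theta$. On the event $|\boldsymbol e|^2\le2N$, the inequality $\mathcal L(\hat\theta)\ge\mathcal L(\theta_0)$ therefore gives $\boldsymbol Z^\top\Sigma_{\hat\theta}^{-1}\boldsymbol Z\le CNL$. By (C1) again, $\mathcal L(\theta)\ge\mathcal L(\hat\theta)-1$ whenever $|\theta-\hat\theta|\le c/(NL^2)$.

Take a net of $\Theta$ with this mesh and at most $CN^{3p}$ points. Markov's inequality gives $P\{\mathcal L(\theta)-\mathcal L(\theta_0)\ge-1\}\le2e^{-H(\theta_0,\theta)}$. By (C2),
$$P\{|\hat\theta-\theta_0|>1/(4L)\}\le P(|\boldsymbol e|^2>2N)+CN^{3p}e^{-M/(64L^2)}\to0.$$

Next let $\mathcal A=\{A(\theta):\theta\in\Theta,\ |\theta-\theta_0|\le1/(4L)\}$. On the complex ball of radius $1/L$ about $\theta_0$, the map $A$ is holomorphic, with $\|A\|\le1$ and $|A|\le\sqrt N$. On the smaller ball it is therefore within $1/N$ of its Taylor polynomial $A_D$ of degree $D=\lceil C\log N\rceil$. The values of $A_D$ lie in a subspace of dimension $q\le(D+1)^p$.

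Let $r\ge1$, and suppose that $\varepsilon r\ge4/N$. In orthonormal coordinates of that subspace, cut $[-2r,2r]^q$ by hyperplanes at spacing $\varepsilon r/(2\sqrt q)$. There are $k\le Cq^{3/2}/\varepsilon$ of them. If two values of $A_D$ lie in the same cell, the corresponding values of $A$ are within $\varepsilon r$. A family of $k$ polynomials of degree at most $D$ in $p$ variables has at most $(CDk)^p$ sign patterns (Warren (1968); Pollack and Roy (1993)). So at most $(CDk)^p$ cells are met.

If instead $\varepsilon r<4/N$, then $N<4/\varepsilon$. Since $A$ is $CL\sqrt N$-Lipschitz, $(C/\varepsilon^2)^p$ balls of radius $\varepsilon r$ cover $\mathcal A$.

Thus Lemma 1 applies with $K=(\log N)^C$, and $|A(\hat\theta)|^2=O_P(\log\log N)$. On $\mathcal A$ we have $A\le I/3$, so $\mathcal K(A)\le C|A|^2$. This proves Point 1.

**Point 3.** Choose $\rho$ such that
$$\rho^2M/r_N\to\infty,\qquad\varepsilon:=(\rho L\log N)^{1/2}\to0.$$
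After increasing $L$ by at most a constant factor, $\psi$ is holomorphic and bounded on the complex $1/L$-neighborhood of $\Theta$. Letting $\theta\to\theta_0$ in $M|\theta-\theta_0|^2\le\mathrm{KL}(\theta)/2$ shows that the least singular value of the Jacobian of $A$ at $\theta_0$ satisfies
$$s_p\ge\sqrt M.\tag{B.1}$$

*The exceptional set.* Partition $\Theta$ into boxes with diameter at most $1/(8L)$ and sides at least $c/L$. In a box with center $\theta_*$, use the variable $x=L(\theta-\theta_*)$ and the map
$$\Phi(x)=\Sigma_{\theta_*}^{1/2}\Sigma_\theta^{-1}\Sigma_{\theta_*}^{1/2}.$$
This map does not depend on $\theta_0$. It is holomorphic on $|x|<1$, with $|\Phi|\le2\sqrt N$.

If $\theta_0$ lies in the box and corresponds to $x_0$, then $A=T\{\Phi(x_0)-\Phi\}$, where $TX=UXU^\top$ and $U=\Sigma_{\theta_0}^{1/2}\Sigma_{\theta_*}^{-1/2}$. By (C1), the singular values of $T$ lie in $[1/2,3/2]$.

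Let $G$ be one of the $p+1$ vectors of minors formed from $\Phi$ and $\psi$ in the variable $x$. It is bounded by $CN^{p/2}$ on the complex ball $|x|\le1/2$. On $|x|\le1/4$ it is therefore within $N^{-3}$ of a real polynomial map of degree $O(\log N)$.

Apply Lemma 2 to each of these polynomials, with radius $4\sqrt p\,\rho L$ and tolerance $\varepsilon$, and discard the exceptional points. They form a fraction $O(\rho L\log N/\varepsilon)=O(\varepsilon)$ of each box. Discard also the points within $4\sqrt p\,\rho$ of the boundary of $\Theta$, and those where $|\nabla_\theta\psi|<1/N$. The last set has vanishing measure because $\psi$ is analytic and nonconstant. Let $\Theta_N$ be what remains.

Fix $\theta_0\in\Theta_N$. By (B.1), the singular values of the Jacobian of $\Phi$ at $x_0$ are at least $c\sqrt M/L\ge1$ for large $N$. Hence $|G_k(x_0)|\ge1$ and $|G_\psi(x_0)|\ge|\nabla_x\psi(x_0)|\ge N^{-2}$. It follows that
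$$|G(x)-G(x_0)|\le(\varepsilon+3/N)|G(x_0)|\qquad\text{for }|x-x_0|\le4\sqrt p\,\rho L.$$
The map $T$ acts on these vectors through its exterior powers, whose condition numbers are at most $3^p$. Rescaling the variable multiplies each vector by a constant. So $A$, as a function of $\theta-\theta_0$, satisfies (3.1) with tolerance $3^p(\varepsilon+3/N)\to0$.

*The limit laws.* Lemma 3 provides coordinates $u$ on $\{|u|\le c\rho\sqrt M\}$ in which $A=Bu+v(u)$. Here $B$ is an isometry and the Lipschitz constant of $v$ tends to zero. By (C1) and (B.1), $\|Bu\|\le L|u|/\sqrt M$.

If $\mathrm{KL}(\theta)\le r_N$, then $|\theta-\theta_0|^2\le r_N/M=o(\rho^2)$ by (C2), and $|u(\theta)|^2\le|A(\theta)|^2\le Cr_N=o(\rho^2M)$. Thus the entire set $\{\mathrm{KL}\le r_N\}$ lies in this coordinate ball. It also eventually contains every bounded set of values of $u$.

Its image under $A$ lies on a Lipschitz graph, so Point 1 of Lemma 1 applies with constant $K$. The maximizer therefore satisfies $\hat u=O_P(1)$. Point 2 of Lemma 1 gives $\hat u\Rightarrow\mathcal N(0,I_p)$ and the first limit in (4.1).

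The standard error does not depend on the coordinates, so $\mathrm{se}(\theta_0)=|\nabla_u\psi(0)|$. By Lemma 3,
$$\psi(\hat u)-\psi(0)=\nabla_u\psi(0)^\top\hat u+o_P(|\nabla_u\psi(0)|),$$
which gives the second limit. In the coordinates $u$, the information matrix has entries $\frac12\operatorname{tr}\{(I-A)^{-1}\partial_jA\,(I-A)^{-1}\partial_kA\}$. It tends to $I_p$ uniformly on bounded sets. Together with Lemma 3, this gives the third limit.

**Point 2.** Choose $r_N$ as in Point 3 with $r_N/\log\log N\to\infty$. By Point 1, the global maximizer lies in $\{\mathrm{KL}\le r_N\}$ with probability tending to one. ∎

### C. Proofs of Theorems 2 and 3

We use three elementary facts, here and in Section D.

**(F1)** *Suppose that a sequence of $C^1$ functions defines an injective map on a compact box, with injective derivative. Then finitely many of them form a map $\Psi$ with $|\Psi(\theta)-\Psi(\theta')|\ge c|\theta-\theta'|$.*

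Otherwise, there are pairs $\theta_k\ne\theta_k'$ along which every difference quotient tends to zero. Along a subsequence they converge, and by injectivity their limits coincide. A limit of their normalized differences then lies in the kernel of the derivative, a contradiction.

**(F2)** *If $C_\theta$ is the product of $h_t^a$, $a>0$, and a covariance, then $\Sigma_\theta\ge c\,I_m\otimes[C_\theta(\boldsymbol s_i-\boldsymbol s_j,0)]$, locally uniformly in $(a,\gamma,\delta)$.*

Indeed, $h_t^a=\mathrm E\exp\{-X(|t|/\gamma)^\delta\}$ with $X$ a gamma variable. Each function in this mixture is positive definite. For large $X$, its Toeplitz matrices are at least $I/2$ by diagonal dominance. Hence $[h^a_{t-t'}]\ge cI_m$, and Schur's product theorem applies.

**(F3)** *The map $(a,\gamma,\delta,\lambda)\mapsto(ah_t^\lambda)_{t\ge0}$ is injective on positive parameters, with injective derivative.*

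The term $t=0$ gives $a$. The expansion
$$-\log h_t^\lambda=\lambda\delta\log t-\lambda\delta\log\gamma+\lambda\gamma^\delta t^{-\delta}+O(t^{-2\delta})$$
gives $\lambda\delta$, $\gamma$ and $\delta$ in turn. In a directional derivative, the terms of orders $\log t$, $1$ and $t^{-\delta}\log t$ give the derivatives of the same three quantities.

**Proof of Theorem 2.** For two zero mean Gaussian laws with covariance matrices $\Sigma$ and $\Sigma'$, put $X=(\Sigma+\Sigma')^{-1/2}(\Sigma-\Sigma')(\Sigma+\Sigma')^{-1/2}$. Then
$$H=-\tfrac14\log\det(I-X^2)\ge\tfrac12|\Sigma-\Sigma'|^2/\|\Sigma+\Sigma'\|^2.$$
Discarding observations can only decrease $H$. Keep all times and the finitely many sites supplied by (M2) and (F1). For these observations, (M1) bounds the denominator, and stationarity makes the numerator at least $cm|\theta-\theta'|^2$ for large $m$. Thus (C2) holds with $M=cm$.

Since $N\le\max(n,m)^2$, the growth conditions remain true with $N$ in place of $n$. By Theorem 1, it suffices to verify (C1) with $L=O(1)$ in Point 1 and with $L=O(\log N)$ in Points 2 and 3.

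*Point 1.* By (S1) and Cauchy's estimate, $|e^{g_z-g_\theta}-1|\le1/2$ for all $\xi$ when $|z-\theta|\le c$. The Cauchy–Schwarz inequality in the spectral representation gives (C1).

*Point 2.* Let $q\in[N^{-C},1]$ be a lower bound for the distances between the space-time points. Let $\chi$ be a smooth correlation function supported in the open unit ball. The matrix of $\chi(\cdot/q)$ at these points is the identity. Its spectral density is at most $Cq^{-C}e^{g_\theta}$, because $e^{g_\theta}\ge(2+|\xi|)^{-C}$. Hence $\Sigma_\theta\ge N^{-C}I$.

The frequencies $|\xi|>N^k$ contribute at most $CN^{1-ak}$ to $\|\Sigma_z-\Sigma_\theta\|$. For a large fixed $k$, this is below one quarter of the least eigenvalue of $\Sigma_\theta$. On $|\xi|\le N^k$, Cauchy's estimate gives $|e^{g_z-g_\theta}-1|\le1/4$ when $|z-\theta|\le c/\log N$. Adding the two parts proves (C1).

*Point 3.* Condition (M1) holds because $\delta\lambda>1$. For each $t$, the covariance and its parameter derivatives are analytic in $r>0$, so they are determined by their values at the lags between sites. Taking Fourier transforms identifies $\sigma^2h_t^\lambda$, $\alpha h_t^{-\varsigma/2}$ and $\nu$, and likewise their directional derivatives. Then (F3) gives (M2).

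Let $\Gamma_\nu$ be the spatial covariance matrix with spectral density $(1+|\omega|^2)^{-\nu-d/2}$. By (F2) with $a=\lambda-\varsigma d/2$, we have $\Sigma_\theta\ge cI_m\otimes\Gamma_\nu$.

Let $|z-\theta|\le c/\log N$ and $|t|\le m$. Passing from $\theta$ to $z$ multiplies $(|t|/\gamma)^\delta$, $h_t^{\lambda-\varsigma d/2}$ and $\alpha^2h_t^{-\varsigma}$ by complex factors close to one. The spatial spectral density at lag $t$ is therefore holomorphic in $z$, with modulus at most
$$Ch_t^{\lambda-\varsigma d/2}(1+|\omega|^2)^{-\nu'-d/2},\qquad\nu'=\nu-c/\log N,$$
where the parameters are those of $\theta$. The coefficients are summable in $t$. Hence $\Sigma_z$ is bounded as a bilinear form in the norm defined by $I_m\otimes\Gamma_{\nu'}$. Splitting the frequencies at $N^k$, as in Point 2, gives $\Gamma_{\nu'}\le C\Gamma_\nu$. Thus $\|\Sigma_\theta^{-1/2}\Sigma_z\Sigma_\theta^{-1/2}\|\le C$, which implies (C1). ∎

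**Proof of Theorem 3.** Enumerate the sites so that, when $n=2J+1$ is a power of $3$, the first $n$ form the regular grid of $[0,2\pi)$. Take the field independent over time, with
$$C_\theta(\mathbf h,0)=\sum_{j\ge0}e^{-j^2+g_j(\theta)}\cos(j\mathbf h),\qquad g_0(\theta)=\theta.$$
The $g_j$ will be holomorphic and uniformly bounded on the complex $1$-neighborhood of $\Theta$. Then (S1) and (M1) hold. Condition (M2) holds because the sites are dense and the zeroth Fourier coefficient is $e^\theta$.

At each time, the real discrete Fourier coefficients on the grid are independent. There is one for $j=0$ and there are two for each $1\le j\le J$. Their variances are proportional to $e^{g_j(\theta)}\{1+O(e^{-n})\}$. The error term changes the log-likelihood ratio by $O_P(nme^{-n})=o_P(1)$, uniformly in $\theta$, and we ignore it.

*Point 1.* We define the $g_j$ in stages. Suppose that they are defined for $j\le J'$. For a large $n=2J+1$, let $K=\lfloor(J-J')/2\rfloor$ and $k=\frac12\log K$. Put $g_j(\theta)=K^{-1/2}\cos(k\theta)$ for $K$ of the new indices, $g_j(\theta)=K^{-1/2}\sin(k\theta)$ for $K$ others, and $g_j=0$ for any index left over. These functions are bounded by one when $|\operatorname{Im}\theta|\le1$.

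The log-likelihood ratio is a sum $\Lambda_1(\theta)+\Lambda_2(\theta)$ of independent terms, from the old and the new indices. Let $n\to\infty$ with $J'$ fixed. The term $\Lambda_1$ comes from $m$ independent copies of a fixed, smooth and identifiable one-parameter model with positive information. Hence $2\max\Lambda_1\Rightarrow\chi_1^2$, and $\Lambda_1$ varies by $o_P(1)$ within distance $o(m^{-1/2})$ of its maximizer.

For $\Lambda_2$, put $y=\sqrt m\,(\cos k\theta-\cos k\theta_0,\ \sin k\theta-\sin k\theta_0)$. Expanding the likelihood of the two groups of $2Km$ variables gives, uniformly in $\theta$,
$$\Lambda_2=y^\top S-\tfrac12|y|^2+O\{K^{-1/2}(|y||S|+|y|^2)\},\qquad S\Rightarrow\mathcal N(0,I_2).$$
Since $y$ ranges over a circle of radius $\sqrt m\to\infty$ through the origin, $2\max\Lambda_2\Rightarrow\chi^2_1$.

The function $\Lambda_2$ has period $2\pi/k=o(m^{-1/2})$. It therefore attains its maximum at a point $\theta^*$ within $o(m^{-1/2})$ of the maximizer of $\Lambda_1$. Both the value of $\Lambda_1+\Lambda_2$ at $\theta^*$ and its global maximum equal $\max\Lambda_1+\max\Lambda_2+o_P(1)$. Twice each of them converges to $\chi^2_2$. The same quadratic expansions give $2\,\mathrm{KL}(\theta^*)\Rightarrow\chi^2_2$.

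These three limits are uniform for $\theta_0$ in compact subsets of $(-1,1)$, and uniform in the later choices of $g_j$. At stage $l$, choose $n$ so large that the three distribution functions are within $1/l$ of their limit for $|\theta_0|\le1-1/l$. This defines the family and the subsequence. As $\mathrm{KL}(\theta^*)=O_P(1)$, the restricted maximum has the same limit.

*Point 2.* Take $g_j(\theta)=\theta^2$ for $j\ge1$. The contribution of $j=0$ to the log-likelihood ratio is bounded above in probability. The other $(n-1)m$ variables then force $\hat\theta^2=O_P\{(nm)^{-1/2}\}$. On this scale $\sqrt m\,\theta\to0$, so the contribution of $j=0$ is $o_P(1)$. What remains is the likelihood of a common log-variance, restricted to be nonnegative, whose true value is zero. Twice its maximum converges to $\max(S,0)^2$. ∎

### D. Proof of Theorem 4

*Step 1: the spatial spectrum.* Let $k_b=b^{2\kappa+1}K_{\mathcal{GW}}(\cdot;b,\mu,\kappa)$. Its spectral density is $b^{2\eta}f_\mu(b|\omega|)$, and the covariance (2.4) equals $a_tk_{\beta h_t}(r)$. Write $K_\mu$ for (2.2). Differentiation gives, also when $\kappa=0$,
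$$\partial_b(b^{\mu+2\kappa}K_\mu)=(\mu+2\kappa)b^{\mu+2\kappa-1}K_{\mu-1}.$$
Integrating over $0<b<1$ and taking Fourier transforms yields
$$f_\mu(y)=(\mu+2\kappa)\int_0^1b^{\mu+2\eta-2}f_{\mu-1}(by)\,\mathrm db .$$
Hence $f_\mu>0$ and $(\mu-1)c_\mu=(\mu+2\kappa)c_{\mu-1}$. By (2.3), $f_\mu(y)\asymp(1+y)^{-2\eta}$.

The same identity shows that $b\,\partial_bk_b$ has Fourier transform $b^{2\eta}\tilde f(b|\omega|)$, where $\tilde f=(\mu+2\kappa)f_{\mu-1}-(\mu-1)f_\mu$. The leading terms cancel, so
$$|\tilde f(y)|\le C(1+y)^{-2\eta-q},\qquad q=\min(2,\mu-1-\eta)>d/2.\tag{D.1}$$

*Step 2: a decomposition of the covariance matrix.* The scales $b=\beta h_t$ and $b=1$ are bounded. On $\mathcal D-\mathcal D$, all the corresponding $k_b$ therefore agree with their periodizations for one large period. Let $\Omega$ be the dual lattice and $\Gamma=[k_1(|\boldsymbol s_i-\boldsymbol s_j|)]$. The Fourier series gives
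$$\Gamma^{-1/2}[k_b(|\boldsymbol s_i-\boldsymbol s_j|)]\Gamma^{-1/2}=V\operatorname{diag}\{\varrho(b)\}V^*,\qquad\varrho_\omega(b)=\frac{b^{2\eta}f_\mu(b|\omega|)}{f_\mu(|\omega|)},$$
where $V:\ell^2(\Omega)\to\mathbb C^n$ satisfies $VV^*=I_n$.

By (D.1), $|b\varrho_\omega'(b)|\le C(1+b|\omega|)^{-q}$. Since $\varrho(1)=1$, the map $b\mapsto\varrho(b)-1$ is $C^1$ into $\ell^2(\Omega)$, and
$$\|b\varrho'(b)\|_{\ell^2}+\|\varrho(b)-1\|_{\ell^2}\le Cb^{-d/2}.$$

Multiply the data at each time by $\Gamma^{-1/2}$. This does not change likelihood ratios. The covariance matrix becomes
$$\Sigma_\theta=R_\vartheta\otimes I_n+E_\theta,\qquad R_\vartheta=[a_{t-t'}],$$
where $E_\theta$ is block Toeplitz with blocks $V\operatorname{diag}(w_t)V^*$ and $w_t=a_t\{\varrho(\beta h_t)-1\}$.

The $\ell^2$ norms of $w_t$ and of its parameter derivatives are at most $Ch_t^{\lambda-2\kappa-1-d/2}\log(2+|t|)$. This bound is summable in $t$, uniformly on $\Theta$. Thus $(w_t)$ is a $C^1$ function of $\theta$ with values in $\ell^1(\mathbb Z;\ell^2(\Omega))$. Similarly, $(a_t)$ is $C^1$ with values in $\ell^1(\mathbb Z)$.

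A block Toeplitz matrix with blocks $X_t$ has operator norm at most $\sum_t\|X_t\|$. Its Frobenius norm is at most $\sqrt m$ times the sum of the Frobenius norms of the $X_t$. Consequently:

- $\Sigma_\theta$ and its first derivatives are bounded in operator norm;
- $m^{-1/2}E_\theta$, $(nm)^{-1/2}R_\vartheta\otimes I_n$ and their first derivatives are bounded and equicontinuous in $|\cdot|$.

Moreover, (F2) with $a=\varepsilon_0$ and the bound $\varrho_\omega(\beta)\ge c$ give $\Sigma_\theta\ge cI$. The proof of (F2) also gives $R_\vartheta\ge cI$.

*Step 3: rates.* Let $u=(\sqrt{nm}(\vartheta-\vartheta_0),\sqrt m(\beta-\beta_0))$. By Step 2,
$$|A(\theta)-A(\theta')|\asymp|\Sigma_\theta-\Sigma_{\theta'}|\le C|u-u'|.$$
For the reverse inequality, (F1) and (F3) give
$$|\Sigma_\theta-\Sigma_{\theta'}|\ge c\sqrt{nm}\,|\vartheta-\vartheta'|-C\sqrt m\,|\theta-\theta'|.$$
The $m$ original observations at the first site are orthonormal linear functions of the transformed data, each with variance $\phi\beta^{2\kappa+1}$. Therefore
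$$|\Sigma_\theta-\Sigma_{\theta'}|\ge c\sqrt m\,|\beta-\beta'|-C\sqrt m\,|\vartheta-\vartheta'|.$$
Add a large multiple of the second inequality to the first. For large $n$ this gives $|A(\theta)-A(\theta')|\asymp|u-u'|$ on all of $\Theta$. Point 1 of Lemma 1, with constant $K$, yields $\hat u=O_P(1)$.

*Step 4: the limit.* Let $B$ be the derivative of $A$ with respect to $u$ at zero. By Step 2, $\|Bu\|\le C|u|/\sqrt m$, and the Lipschitz constant of $A-Bu$ tends to zero on bounded sets. By Step 3, $cI\le B^*B\le CI$. In particular, $\mathcal I_{\beta\beta}\asymp m$.

For $j\le4$, the matrix $\Sigma^{-1}\partial_j\Sigma$ differs from $(R^{-1}\partial_jR)\otimes I_n$ by $O(\sqrt m)$ in $|\cdot|$. Hence, for $j,k\le4$,
$$(B^*B)_{jk}=\frac1{2m}\operatorname{tr}(R^{-1}\partial_jR\,R^{-1}\partial_kR)+o(1)\to(J_{\vartheta_0})_{jk}.$$
The last step is Szegő's theorem for products and inverses of Toeplitz matrices with summable coefficients, the inverted symbol being positive (Gray (2006)).

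The entries $(B^*B)_{j5}$, $j\le4$, are at most $C/(m\sqrt n)$ times the trace norm of $\partial_\beta E$. Given $\varepsilon>0$, split $\Omega$ into a finite set and a tail whose contribution to $|\partial_\beta E|$ is at most $\varepsilon\sqrt m$. The finite set contributes a matrix of rank $O(m)$ and trace norm $O(m)$. The tail has trace norm at most $C\varepsilon m\sqrt n$. So these entries tend to zero.

Apply Point 2 of Lemma 1 along subsequences on which $\mathcal I_{\beta\beta}/m$ converges. This proves Points 1 and 2.

*Step 5: the usual parameterization.* Let $x=\hat\beta/\beta_0-1$. Apply the Jacobian of $\theta^\circ\mapsto\theta$ at the true value to $\hat\theta^\circ-\theta^\circ_0$. The result is $\hat\theta-\theta_0$, except that its first coordinate is
$$(\hat\phi-\phi_0)(1+x)^{2\kappa+1}+\phi_0\{(1+x)^{2\kappa+1}-1-(2\kappa+1)x\}.$$
The statistic in Point 3 thus equals $\tilde u^\top B^*B\tilde u$, where $\tilde u$ differs from $\hat u$ only in its first coordinate:
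$$\tilde u_1=\hat u_1+o_P(1)+\{\phi_0\kappa(2\kappa+1)\beta_0^{-2}+o_P(1)\}\sqrt{n/m}\;\hat u_5^2.$$
If $n/m\to0$, the limit is $\chi^2_5$. If $n/m\to\infty$, the statistic diverges. Suppose that $n/m$ has a finite positive limit along a subsequence. Along a further subsequence, $\hat u_5$ has a nondegenerate normal limit independent of the other coordinates. The limit law of the statistic then has mean greater than $5$, so it is not $\chi^2_5$. This proves Point 3. ∎

## References

Andrews, I. and Mikusheva, A. (2016). A geometric approach to nonlinear econometric models. *Econometrica* **84**, 1249–1264.

Antoine, B. and Renault, E. (2012). Efficient minimum distance estimation with multiple rates of convergence. *Journal of Econometrics* **170**, 350–367.

arXiv:2612.19977 (2026). Efficient estimation for Gaussian fields under infill asymptotics: a unified theory. Preprint.

Bevilacqua, M., Faouzi, T., Furrer, R. and Porcu, E. (2019). Estimation and prediction using generalized Wendland covariance functions under fixed domain asymptotics. *The Annals of Statistics* **47**, 828–856.

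Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya* **7**, 345–356.

Chang, C.-H., Huang, H.-C. and Ing, C.-K. (2017). Mixed domain asymptotics for a stochastic process model with time trend and measurement error. *Bernoulli* **23**, 159–190.

Drton, M. (2009). Likelihood ratio tests and singularities. *The Annals of Statistics* **37**, 979–1012.

Efron, B. (1975). Defining the curvature of a statistical problem (with applications to second order efficiency). *The Annals of Statistics* **3**, 1189–1242.

Faouzi, T., Porcu, E. and Bevilacqua, M. (2022). Space-time estimation and prediction under fixed-domain asymptotics with compactly supported covariance functions. *Statistica Sinica* **32**, 1187–1203.

Fuentes, M., Chen, L. and Davis, J. M. (2008). A class of nonseparable and nonstationary spatial temporal covariance functions. *Environmetrics* **19**, 487–507.

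Gale, D. and Nikaido, H. (1965). The Jacobian matrix and global univalence of mappings. *Mathematische Annalen* **159**, 81–93.

Gneiting, T. (2002). Nonseparable, stationary covariance functions for space-time data. *Journal of the American Statistical Association* **97**, 590–600.

Gray, R. M. (2006). Toeplitz and circulant matrices: A review. *Foundations and Trends in Communications and Information Theory* **2**, 155–239.

Hildebrandt, F. and Trabs, M. (2021). Parameter estimation for SPDEs based on discrete observations in time and space. *Electronic Journal of Statistics* **15**, 2716–2776.

Ip, R. H. and Li, W. (2017). On some Matérn covariance functions for spatio-temporal random fields. *Statistica Sinica* **27**, 805–822.

Kaufman, C. G. and Shaby, B. A. (2013). The role of the range parameter for estimation and prediction in geostatistics. *Biometrika* **100**, 473–484.

Loomis, L. H. (1946). A note on the Hilbert transform. *Bulletin of the American Mathematical Society* **52**, 1082–1086.

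Macintyre, A. J. and Fuchs, W. H. J. (1940). Inequalities for the logarithmic derivatives of a polynomial. *Journal of the London Mathematical Society* **15**, 162–168.

Mardia, K. V. and Marshall, R. J. (1984). Maximum likelihood estimation of models for residual covariance in spatial regression. *Biometrika* **71**, 135–146.

Pollack, R. and Roy, M.-F. (1993). On the number of cells defined by a set of polynomials. *Comptes Rendus de l'Académie des Sciences de Paris* **316**, 573–577.

Porcu, E., Bevilacqua, M. and Genton, M. G. (2020). Nonseparable, space-time covariance functions with dynamical compact supports. *Statistica Sinica* **30**, 719–739.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society* **133**, 167–178.

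Ying, Z. (1993). Maximum likelihood estimation of parameters under a spatial sampling scheme. *The Annals of Statistics* **21**, 1567–1590.

Yomdin, Y. and Comte, G. (2004). *Tame Geometry with Application in Smooth Analysis*. Springer, Berlin.

Zhang, H. (2004). Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. *Journal of the American Statistical Association* **99**, 250–261.
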